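\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Fixed Point Algorithm for Nonnegative Matrix Factorization with a Constant Step Size Independent of the Initial Point}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
The stationary points of nonnegative matrix factorization (NMF) are the fixed points of a projected gradient mapping that is not globally Lipschitz continuous. The known guarantee for iterating this mapping with a constant step size requires the step size to lie below a nonexplicit threshold that depends on the initial point. This paper shows that the data alone determine a safe step size. For a data matrix $V$, a rank $R$, and any step size at most $1/(40\sqrt R\,\|V\|_{\mathrm F})$, the Krasnosel'ski\u\i-Mann iterates are bounded from every initial point, and all of their accumulation points are stationary. The ordinary projected gradient method is included. No such step size exists without the nonnegativity constraints. An example built from projective planes shows that, when the step size is measured against the spectral norm of $V$, it must decrease polynomially with the rank. We also show that averaging rules out exponential blow-up at every constant step size.

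\section{Introduction}\label{sec:1}
Let $V\in\mathbb R_+^{M\times N}$ and $1\le R<\min\{M,N\}$. Nonnegative matrix factorization (NMF) \cite{lee,paatero} is the problem
\begin{align}\label{nmf}
\text{minimize } f(Z):=\frac12\|WH-V\|_{\mathrm F}^2
\text{ over } Z=(W,H)\in C:=\mathbb R_+^{M\times R}\times\mathbb R_+^{R\times N}.
\end{align}
Iiduka and Nishino \cite{in} approached its stationary points through the mappings
\begin{align*}
T_{W,\mu}(H):=[H-\mu W^\top(WH-V)]_+,\quad
S_{H,\lambda}(W):=[W-\lambda(WH-V)H^\top]_+,
\end{align*}
to which they applied Krasnosel'ski\u\i-Mann steps \cite{kra,mann} in turn:
\begin{align}\label{alt}
\begin{split}
H_{n+1}&:=\alpha_nH_n+(1-\alpha_n)T_{W_n,\mu_n}(H_n),\\
W_{n+1}&:=\beta_nW_n+(1-\beta_n)S_{H_{n+1},\lambda_n}(W_n).
\end{split}
\end{align}
Their analysis assumes common fixed points. It also keeps the mappings nonexpansive through bounds such as $\mu_n\le2/\|W_n^\top W_n\|_{\mathrm F}$. Their experiments, however, include constant step sizes $\mu_n=\lambda_n=c$, and the value $c=1$ failed on dense data while working well on sparse data. This suggests a question: \emph{do the data alone determine a constant step size that is safe from every initial point?} Nonexpansivity cannot provide one, since replacing $(W,H)$ by $(tW,H/t)$ preserves $f$ and makes the bound on $\mu_n$ arbitrarily small.

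Most convergence results for gradient methods in NMF use a line search \cite{lin}, step sizes computed from the iterates \cite{palm,xuyin}, or a non-Euclidean distance \cite{mo}. The closest result on constant step sizes is due to Josz, Lai, and Li \cite[Theorem 3.11, Example 3.17]{jll}. For each bounded set of initial points, they prove that the projected gradient method converges when the step size is small enough. Their threshold depends on that set and on a quantity that they describe as numerically intractable. In unconstrained factorization, dependence on the initial point cannot be avoided. The exact dependence is known for scalar data \cite[Theorem 1]{lm}; see also \cite{moon,wang}.

We study the question for the mapping that evaluates $S$ and $T$ at the same point,
\begin{align}\label{Q}
Q_c(W,H):=\left(S_{H,c}(W),T_{W,c}(H)\right),
\end{align}
whose fixed points are exactly the stationary points of Problem \eqref{nmf}.

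The main contribution is an affirmative answer (Theorem \ref{thm:main}). If $40c\sqrt R\,\|V\|_{\mathrm F}\le1$, then every Krasnosel'ski\u\i-Mann sequence for $Q_c$ is bounded and approaches the set of stationary points. This holds although a single iteration can increase $f$ by an arbitrarily large amount. The proof constructs a different function that decreases on all of $C$.

The second contribution concerns larger step sizes. Let $\sigma_1(V)$ be the spectral norm of $V$. We construct cycles with $c\,\sigma_1(V)$ of order $1/\sqrt R$, so no absolute constant times $1/\sigma_1(V)$ is safe (Proposition \ref{prop:plane}). For arbitrary $c$, we show that averaging limits the growth of the iterates to $O(\sqrt n)$, both for $Q_c$ and for Algorithm \eqref{alt}, whereas the unaveraged iterates can grow exponentially (Proposition \ref{prop:growth}).

Section \ref{sec:2} states the problem and proves two auxiliary propositions. Section \ref{sec:3} gives the algorithm and its convergence analysis. Section \ref{sec:4} treats larger step sizes, and Section \ref{sec:5} lists the questions that remain.

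\section{Mathematical preliminaries}\label{sec:2}
\subsection{Notation and definitions}
For vectors, matrices, and tuples of them, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the Euclidean (Frobenius) inner product and norm. Inequalities, minima, and the positive part $[\cdot]_+$ are taken entrywise. The singular values of a matrix $A$ are $\|A\|_{\op}=\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. We measure the data by
\begin{align}\label{nu}
\nu:=\Big(\sum_{i=1}^{R+1}\sigma_i(V)^2\Big)^{1/2},
\quad\text{so that}\quad
\sigma_1(V)\le\nu\le\min\left\{\|V\|,\sqrt{R+1}\,\sigma_1(V)\right\}.
\end{align}

Let $w_k$ and $h_k$ be the $k$th columns of $W$ and $H^\top$. Each set $I\subset\{1,\dots,R\}$ splits $Z=(W,H)$ into two tuples $s=(s_k)$ and $x=(x_k)$, where
\[
(s_k,x_k):=(w_k,h_k)\ \ (k\in I),\qquad (s_k,x_k):=(h_k,w_k)\ \ (k\notin I).
\]
For $y$ of the same shape as $x$ and $z$ of the same shape as $s$, put
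\[
y*z:=\sum_{k\in I}z_ky_k^\top+\sum_{k\notin I}y_kz_k^\top\in\mathbb R^{M\times N}.
\]
This product is bilinear, has rank at most $R$, and is nonnegative when $y,z\ge0$. The Cauchy-Schwarz inequality gives
\begin{align}\label{star}
|\ip{A}{y*z}|\le\|A\|_{\op}\|y\|\|z\|,\qquad \|y*z\|\le\|y\|\|z\|.
\end{align}
We write $X:=WH=x*s$. The two parts $g_x$ and $g_s$ of $\nabla f(Z)$ are determined by
\begin{align}\label{grad}
\ip{g_x}{y}=\ip{X-V}{y*s},\qquad \ip{g_s}{z}=\ip{X-V}{x*z}.
\end{align}

\subsection{Step size problem for the variational inequality in NMF}
The stationary points of Problem \eqref{nmf} form the set
\[
\mathrm{VI}(C,\nabla f):=\{Z^\star\in C\colon\ip{Z-Z^\star}{\nabla f(Z^\star)}\ge0\text{ for all }Z\in C\}.
\]
Since $Q_c(Z)$ is the projection of $Z-c\nabla f(Z)$ onto $C$, this is the fixed point set of $Q_c$ in $C$ for every $c>0$.

\begin{prob}\label{prob:1}
Find $c>0$, depending only on $V$ and $R$, such that from every initial point in $C$ the Krasnosel'ski\u\i-Mann iterates of $Q_c$ are bounded and accumulate only in $\mathrm{VI}(C,\nabla f)$.
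\end{prob}

The quantity $\nu$ enters through the following proposition.

\begin{prop}\label{prop:weyl}
If $A\in\mathbb R^{M\times N}$ has rank at most $R$, then
\[
\|A-V\|_{\op}^2\le\|A\|^2-2\ip AV+\nu^2\quad\text{and}\quad\ip AV\le\nu\|A\|.
\]
\end{prop}

{\em Proof:}
Weyl's inequality gives $\sigma_i(A-V)\ge\sigma_{i+R}(V)$. Hence $\sigma_1(A-V)^2\le\|A-V\|^2-\sum_{i\ge R+2}\sigma_i(V)^2$, which is the first claim. Applying it to $tA$ shows that $t^2\|A\|^2-2t\ip AV+\nu^2\ge0$ for all real $t$, which gives the second. $\Box$

\medskip
For $Z\in C$, a set $I$, and $y\ge0$, define
\begin{align}\label{Lambda}
\Lambda_I(Z,y):=\|s\|^2+\|y\|^2+\|y*s\|^2-2\ip xy-2\ip V{y*s}.
\end{align}
This function is convex in $Z$ for fixed $y$, and strongly convex in $y$ for fixed $Z$. Let $\bar y$ be its minimizer over $y\ge0$, and put
\[
\bar X:=\bar y*s,\qquad \omega=\omega_I(Z):=\left(\|\bar y\|^2+\|\bar X\|^2\right)^{1/2}.
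\]

\begin{prop}\label{prop:env}
The following hold for all $Z\in C$ and all $I$.
\begin{enumerate}
\item[{\em(i)}] $\ip x{\bar y}+\ip V{\bar X}=\omega^2$, and $\Lambda_I(Z,t\bar y)=\|s\|^2-(2t-t^2)\omega^2$ for $t\ge0$.
\item[{\em(ii)}] $\omega^2\le\|x\|^2+\nu^2$ and $\|x\|^2\le\omega(\|x\|^2+\|X\|^2)^{1/2}$.
\item[{\em(iii)}] $\ip{\bar X-V}{X-\bar X}\ge\|x-\bar y\|^2$.
\item[{\em(iv)}] $\bar y=[x-\bar g]_+$, where $\bar g$ is defined by $\ip{\bar g}y=\ip{\bar X-V}{y*s}$.
\end{enumerate}
\end{prop}

{\em Proof:}
The optimality condition for $\bar y$ is
\begin{align}\label{opt}
\ip{x-\bar y}{y}+\ip{V-\bar X}{y*s}\le0\ \text{ for all }y\ge0,\ \text{ with equality at }y=\bar y.
\end{align}
This is equivalent to (iv), and the equality case gives (i). By (i) and Proposition \ref{prop:weyl},
\[
\omega^2\le\|x\|\|\bar y\|+\nu\|\bar X\|\le\omega(\|x\|^2+\nu^2)^{1/2}.
\]
Taking $y=x$ in \eqref{opt} and using $\ip VX\ge0$ gives $\|x\|^2\le\ip{\bar y}x+\ip{\bar X}X$, which yields the rest of (ii). Subtracting the case $y=\bar y$ of \eqref{opt} from the case $y=x$ gives (iii). $\Box$

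\section{Fixed point algorithm}\label{sec:3}
Algorithm \ref{algo:1} is the Krasnosel'ski\u\i-Mann iteration for $Q_c$. When $\alpha_n=0$ for all $n$, it is the projected gradient method.

\begin{algorithm}
\caption{Fixed point algorithm with a constant step size}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $Z_0=(W_0,H_0)\in C$, $c>0$, $(\alpha_n)_{n\ge0}\subset[0,1]$
\FOR{$n=0,1,2,\dots$}
\STATE $H_{n+1}:=\alpha_nH_n+(1-\alpha_n)T_{W_n,c}(H_n)$
\STATE $W_{n+1}:=\alpha_nW_n+(1-\alpha_n)S_{H_n,c}(W_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assum}\label{assum:1}
The parameters satisfy
\[
\text{{\em(C1)} }\ \sum_{n=0}^\infty(1-\alpha_n)=\infty,\qquad
\text{{\em(C2)} }\ 40\,c\sqrt R\,\nu\le1.
\]
\end{assum}

Neither condition involves the initial point or the iterates. By \eqref{nu}, (C2) holds if $40c\sqrt R\,\|V\|\le1$, and also if $40c(R+1)\sigma_1(V)\le1$.

\begin{thm}\label{thm:main}
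Under Assumption \ref{assum:1}, the iterates $Z_n=(W_n,H_n)$ of Algorithm \ref{algo:1} have the following properties for every $Z_0\in C$.
\begin{enumerate}
\item[{\em(i)}] $\|Z_n\|^2\le2\|Z_0\|^2+2/(25c)$ for all $n$, and
\[
\sum_{n=0}^\infty(1-\alpha_n)\|Z_n-Q_c(Z_n)\|^2\le\frac{5000R}{c}\left(1+c\|Z_0\|^2\right)^2.
\]
\item[{\em(ii)}] $\|Z_n-Q_c(Z_n)\|\to0$, the values $f(Z_n)$ converge, and all accumulation points of $(Z_n)$ lie in $\mathrm{VI}(C,\nabla f)$.
\item[{\em(iii)}] The whole sequence $(Z_n)$ converges in each of the following cases:
\begin{enumerate}
\item[{\em(a)}] near some accumulation point $(W_\star,H_\star)$, every stationary point has the form $(W_\star D,D^{-1}H_\star)$ with $D$ a positive diagonal matrix;
\item[{\em(b)}] $(1-\alpha_n)\,c\|Z_0\|^2\le1/2$ for all large $n$.
\end{enumerate}
\end{enumerate}
\end{thm}

Parts (i) and (ii) solve Problem \ref{prob:1}. Unequal step sizes $\mu$ for $T$ and $\lambda$ for $S$ reduce to $c=\sqrt{\lambda\mu}$ through the substitution $(W,H)\mapsto(tW,H/t)$ with $t^4=\mu/\lambda$.

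We now relate the theorem to earlier work. Part (ii) is the conclusion that \cite[Theorem 3.1]{in} obtains for Algorithm \eqref{alt}, but it needs neither nonexpansivity nor common fixed points. With $\alpha_n=0$, part (iii)(b) replaces the nonexplicit threshold of \cite{jll} for convergence in NMF by
\[
c\le\min\left\{\frac1{40\sqrt R\,\nu},\ \frac1{2\|Z_0\|^2}\right\}.
\]
If instead $\alpha_n\to1$, however slowly, then one choice of parameters makes the whole sequence converge from every initial point.

The constraints are essential. Let $u,v\ge0$ be unit singular vectors of $V$ for $\sigma:=\sigma_1(V)>0$; they exist by the Perron-Frobenius theorem. Set all components except the first to zero. Unconstrained gradient descent acts on $(w_1,h_1)=(tu,tv)$ by $t\mapsto t-ct(t^2-\sigma)$, so for every $c>0$ it diverges from large $t$. Nor can the theorem be proved by showing that $f$ decreases: $Q_c$ sends $(tu,0)$ to $(tu,c\sigma tv)$, which raises $f$ from $\|V\|^2/2$ to a value of order $t^4$.

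\subsection{Proof of Theorem \ref{thm:main}}
Replacing $(Z,V)$ by $(\sqrt c\,Z,cV)$ turns $Q_c$ into $Q_1$. We therefore assume throughout this subsection that
\begin{align}\label{normal}
c=1,\qquad \nu^2\le\frac1{1600R}.
\end{align}
Put $\rho:=1/5$. With $s$ depending on $I$ as in Section \ref{sec:2}, define
\begin{align*}
\Gamma(Z)&:=\max_I\|s\|^2=\sum_{k=1}^R\max\{\|w_k\|^2,\|h_k\|^2\},\\
\Psi(Z)&:=\max_I\left(\|s\|^2-\min\{\omega_I(Z)^2,\rho^2\}\right).
\end{align*}
Then
\begin{align}\label{sandwich}
\Gamma(Z)-\rho^2\le\Psi(Z)\le\Gamma(Z),\qquad \tfrac12\|Z\|^2\le\Gamma(Z)\le\|Z\|^2.
\end{align}
We will show that $\Psi$ decreases at every iteration. Its origin can be seen from the identity
\[
\|s\|^2-\omega^2=\left(\|s\|^2-\|x\|^2\right)+\min_{y\ge0}\left\{\|y*s-V\|^2+\|y-x\|^2\right\}-\|V\|^2.
\]
The first term is the imbalance of the factors, which is conserved by gradient flow \cite{du} and can be reduced by large steps \cite{wang}. The second is a Moreau envelope in half of the variables. Using a Moreau envelope as a potential, and testing it at the previous proximal point, is an idea of Davis and Drusvyatskiy \cite{dd}. In our sum the terms $\|x\|^2$ cancel, so an overshoot in $x$ costs nothing, however large $s$ is.

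In the next five lemmas, $Z\in C$ and $I$ are arbitrary. We write $Z^+:=Q_1(Z)$, with parts $x^+=[x-g_x]_+$ and $s^+=[s-g_s]_+$, and we put
\[
B:=\|x\|^2,\qquad \ell:=\max\{1,B\},\qquad G:=\Gamma(Z)-\|s\|^2+\frac{\|X\|^2}{\ell}.
\]

\begin{lem}\label{lem:1}
We have
\[
\|s^+\|^2\le\|s\|^2-\frac{\|X\|^2}\ell+\ell\nu^2=\Gamma(Z)-G+\ell\nu^2
\quad\text{and}\quad
G\ge\frac{3\ell}{4R}\min\{1,B\}^2.
\]
\end{lem}

{\em Proof:}
Define $\hat g$ by $\ip{\hat g}z=\ip{X/\ell-V}{x*z}$. Since $X,x\ge0$ and $\ell\ge1$, we have $\hat g\le g_s$, and so $0\le s^+\le[s-\hat g]_+$. By \eqref{star},
\[
\|s^+\|^2\le\|s-\hat g\|^2\le\|s\|^2-2\ip{X/\ell-V}{X}+\ell\|X/\ell-V\|_{\op}^2.
\]
Proposition \ref{prop:weyl} with $A=X/\ell$ gives the first inequality.

Let $m:=\sum_k\min\{\|w_k\|^2,\|h_k\|^2\}$. Then $\Gamma(Z)-\|s\|^2=B-m\ge0$. The matrices $w_kh_k^\top$ have nonnegative inner products with one another, so
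\[
\|X\|^2\ge\sum_k\|w_k\|^2\|h_k\|^2\ge m^2/R.
\]
Since $B\le R\ell$, it follows that
\[
G\ge\frac{B(B-m)+m^2}{R\ell}\ge\frac{3B^2}{4R\ell}.
\]
The second inequality follows from $B=\ell\min\{1,B\}$. $\Box$

\medskip
The next lemma treats the truncated branch of $\Psi$.

\begin{lem}\label{lem:2}
We have $\|s^+\|^2-\rho^2\le\Psi(Z)-1/(2400R)$.
\end{lem}

{\em Proof:}
If $B\ge3/80$, then Lemma \ref{lem:1} and \eqref{normal} give
\[
\Gamma(Z)-\|s^+\|^2\ge\frac\ell R\left(\frac{27}{25600}-\frac1{1600}\right)\ge\frac1{2400R},
\]
and the claim follows from \eqref{sandwich}. If $B<3/80$, then $\ell=1$. Lemma \ref{lem:1}, the definition of $\Psi$, and Proposition \ref{prop:env}(ii) give
\[
\|s^+\|^2\le\|s\|^2+\nu^2\le\Psi(Z)+\omega^2+\nu^2\le\Psi(Z)+B+2\nu^2\le\Psi(Z)+\rho^2-\frac1{800}.\quad\Box
\]

The other branch is treated separately for small and large $B$.

\begin{lem}\label{lem:3}
If $B\le2/5$, then $\Lambda_I(Z,\bar y)\le\Psi(Z)$ and
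\[
\Lambda_I(Z^+,\bar y)\le\Lambda_I(Z,\bar y)-\frac{\|Z-Z^+\|^2}{7(1+\|Z\|^2)}.
\]
\end{lem}

{\em Proof:}
The first claim holds because $\Lambda_I(Z,\bar y)=\|s\|^2-\omega^2$. Put
\[
d:=s-s^+,\quad e:=x-\bar y,\quad E:=X-V,\quad \bar E:=\bar X-V,\quad D:=X-\bar X=E-\bar E.
\]
From $s^+=[s-g_s]_+$ we get $\ip d{s^+}=\ip{g_s}{s^+}=\ip E{X-x*d}$. Also $x-x^+\le g_x$ and $\bar y\ge0$. Therefore
\begin{align*}
\|s^+\|^2-\|s\|^2&=-\|d\|^2-2\ip EX+2\ip E{x*d},\\
2\ip{x-x^+}{\bar y}&\le2\ip E{\bar X},\\
\|\bar y*s^+-V\|^2-\|\bar y*s-V\|^2&=-2\ip{\bar E}{\bar y*d}+\|\bar y*d\|^2.
\end{align*}
The left-hand sides add up to $\Delta:=\Lambda_I(Z^+,\bar y)-\Lambda_I(Z,\bar y)$, so
\[
\Delta\le-\|d\|^2-2\ip ED+2\ip D{x*d}+2\ip{\bar E}{e*d}+\|\bar y*d\|^2.
\]
Proposition \ref{prop:env}(iii) gives $\ip ED\ge\|D\|^2+\|e\|^2$, and \eqref{star} gives
\[
2\ip D{x*d}\le\|D\|^2+B\|d\|^2,\qquad 2\ip{\bar E}{e*d}\le\|e\|^2+\|\bar E\|_{\op}^2\|d\|^2.
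\]
Hence
\[
\Delta\le-\left(1-B-\|\bar E\|_{\op}^2-\|\bar y\|^2\right)\|d\|^2-\|D\|^2-\|e\|^2.
\]
Proposition \ref{prop:env}(ii) and \eqref{normal} give $\omega\le0.64$ and $\nu\le0.025$. Thus
\[
\|\bar E\|_{\op}^2+\|\bar y\|^2\le(\|\bar X\|+\nu)^2+\|\bar y\|^2\le(\omega+\nu)^2\le\frac49.
\]
Since $1-2/5-4/9>1/7$, we obtain
\begin{align}\label{Delta}
\Delta\le-\tfrac17\|d\|^2-\|D\|^2-\|e\|^2.
\end{align}
Finally, Proposition \ref{prop:env}(iv), \eqref{grad}, and \eqref{star} give $\|x^+-\bar y\|\le\|g_x-\bar g\|\le\|s\|\|D\|$. Therefore
\[
\|x-x^+\|^2\le(\|e\|+\|s\|\|D\|)^2\le(1+\|s\|^2)(\|e\|^2+\|D\|^2).
\]
Together with \eqref{Delta}, this proves the lemma. $\Box$

\begin{lem}\label{lem:4}
If $B\ge2/5$, then there is $y\ge0$ such that $\Lambda_I(Z,y)\le\Psi(Z)$ and $\Lambda_I(Z^+,y)\le\Psi(Z)-1/100$.
\end{lem}

{\em Proof:}
Proposition \ref{prop:env}(ii) shows that $\omega>0$. Put $t:=\min\{1,\rho/\omega\}$ and $y:=t\bar y$, so that
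\[
\|y\|^2+\|y*s\|^2=t^2\omega^2=\min\{\omega^2,\rho^2\}.
\]
Since $2t-t^2\ge t^2$, Proposition \ref{prop:env}(i) gives $\Lambda_I(Z,y)\le\Psi(Z)$.

Define $\hat s\ge0$ by $\ip{\hat s}z=\ip V{x*z}$. Then $0\le s^+\le s+\hat s$ and $\|\hat s\|\le\nu\sqrt\ell$. Consequently $\|y*s^+\|\le\|y*s\|+\rho\nu\sqrt\ell$, and
\[
\|y\|^2+\|y*s^+\|^2\le\rho^2(1+\nu\sqrt\ell)^2\le\rho^2(1.1+11\ell\nu^2)=0.044+0.44\,\ell\nu^2.
\]
Lemma \ref{lem:1} gives $G\ge3\ell/(25R)$, so $\ell\nu^2\le G/192$ by \eqref{normal}. Using $\ip V{y*s^+}\ge0$, Lemma \ref{lem:1}, and \eqref{sandwich}, we obtain
\begin{align}\label{large}
\begin{split}
\Lambda_I(Z^+,y)&\le\Gamma(Z)-G+1.44\,\ell\nu^2+0.044-2\ip{x^+}y\\
&\le\Psi(Z)+0.084-0.99\,G-2\ip{x^+}y.
\end{split}
\end{align}
Both $G$ and $\ip{x^+}y$ are nonnegative. If $\|X\|^2\ge B/4$, then $G\ge B/(4\ell)\ge1/10$, and \eqref{large} proves the claim.

Suppose that $\|X\|^2<B/4$. Proposition \ref{prop:env}(ii) gives $\omega\ge\sqrt{4B/5}>\rho$, so $t=\rho/\omega$. By \eqref{grad} and Proposition \ref{prop:env}(i),
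\begin{align*}
\ip{x^+}y&\ge\ip{x-g_x}y=t\left(\omega^2-\ip X{\bar X}\right)\ge\rho(\omega-\|X\|)\\
&\ge\frac15\left(\sqrt{\frac45}-\frac12\right)\sqrt{\frac25}>0.049.
\end{align*}
The claim again follows from \eqref{large}. $\Box$

\medskip
These estimates combine into a descent inequality on all of $C$.

\begin{lem}\label{lem:5}
For all $\theta\in[0,1]$,
\[
\Psi\left((1-\theta)Z+\theta Z^+\right)\le\Psi(Z)-\theta\eta,
\quad\text{where }\ \eta:=\frac{\|Z-Z^+\|^2}{2500R\,(1+\|Z\|^2)}.
\]
\end{lem}

{\em Proof:}
The inequalities $-(VH^\top,W^\top V)\le Z-Z^+\le Z$ give $\|Z-Z^+\|^2\le(1+\nu^2)\|Z\|^2$. Hence $\eta\le1/(2400R)$.

Fix $I$, and let $s'$ be the $s$-part of $Z':=(1-\theta)Z+\theta Z^+$. By Lemma \ref{lem:2}, the inequality $\|s\|^2-\rho^2\le\Psi(Z)$, and convexity,
\[
\|s'\|^2-\rho^2\le\Psi(Z)-\theta\eta.
\]
Lemma \ref{lem:3} or Lemma \ref{lem:4} provides $y\ge0$ with $\Lambda_I(Z,y)\le\Psi(Z)$ and $\Lambda_I(Z^+,y)\le\Psi(Z)-\eta$. The minimum of $\Lambda_I(Z',\cdot)$ is $\|s'\|^2-\omega_I(Z')^2$, and $\Lambda_I(\cdot,y)$ is convex. Therefore
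\[
\|s'\|^2-\omega_I(Z')^2\le\Lambda_I(Z',y)\le\Psi(Z)-\theta\eta.
\]
The largest of the left-hand sides of these two displays, over all $I$, is $\Psi(Z')$. $\Box$

\medskip
{\em Proof of Theorem \ref{thm:main}:}
Write $\theta_n:=1-\alpha_n$ and
\[
r_n:=Z_n-Q_1(Z_n)=\min\{Z_n,\nabla f(Z_n)\},\qquad p_n:=\ip{\nabla f(Z_n)}{r_n}.
\]
Then $Z_{n+1}=Z_n-\theta_nr_n$. For real numbers $z\ge0$, $g$, and $r=\min\{z,g\}$, we have
\begin{align}\label{comp}
z(g-r)=r(g-r)\ge0.
\end{align}
In particular, $p_n\ge\|r_n\|^2$.

(i) Lemma \ref{lem:5} and \eqref{sandwich} give $\frac12\|Z_n\|^2-\rho^2\le\Psi(Z_n)\le\Psi(Z_0)\le\|Z_0\|^2$. This is the first bound, and it implies $1+\|Z_n\|^2\le2(1+\|Z_0\|^2)$. Summing the inequality of Lemma \ref{lem:5} and using $\Psi\ge-\rho^2$ gives the second bound.

(ii) The second derivative of $f$ at $Z$ in a direction $(P,U)$ is
\[
\|PH+WU\|^2+2\ip{WH-V}{PU}.
\]
Hence $\|\nabla^2f(Z)\|_{\op}\le\frac32\|Z\|^2+\nu$. On the ball given by (i), $\nabla f$ is therefore Lipschitz continuous with constant $L:=3\|Z_0\|^2+1/6$. It follows that $\|r_{n+1}-r_n\|\le(2+L)\theta_n\|r_n\|$, and so
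\[
\left|\|r_{n+1}\|^2-\|r_n\|^2\right|\le(2+L)(4+L)\theta_n\|r_n\|^2.
\]
By (i), $\|r_n\|$ converges, and by (i) and (C1) its limit is zero. Since $Q_1$ is continuous, every accumulation point is a fixed point of $Q_1$. Moreover,
\begin{align}\label{taylor}
\left|f(Z_{n+1})-f(Z_n)+\theta_np_n\right|\le\tfrac L2\theta_n^2\|r_n\|^2.
\end{align}
The right-hand side is summable, $f\ge0$, and $p_n\ge0$. Hence $\sum_n\theta_np_n<\infty$, and $f(Z_n)$ converges to some $f_\star$.

(iii) Let $\Omega$ be the set of accumulation points. It is compact and connected, because $(Z_n)$ is bounded and $\|Z_{n+1}-Z_n\|\to0$.

Assume (a). Let $z$ be one of the vectors $w_k,h_k$ of $Z_n$, and let $g$ and $r$ be the corresponding parts of $\nabla f(Z_n)$ and $r_n$. By \eqref{comp},
\[
\|z-\theta_nr\|^2-\|z\|^2+2\theta_n\ip zg=2\theta_n\ip r{g-r}+\theta_n^2\|r\|^2\in[0,2\theta_np_n].
\]
The number $\ip zg=w_k^\top(W_nH_n-V)h_k$ is the same for $z=w_k$ and $z=h_k$. Thus $\delta_k:=\|w_k\|^2-\|h_k\|^2$ changes by at most $2\theta_np_n$ in iteration $n$. It therefore converges, and it is constant on $\Omega$. The function $t\mapsto t^2\|w_k\|^2-t^{-2}\|h_k\|^2$ is strictly increasing on $(0,\infty)$ unless $w_k=h_k=0$. Hence $(W_\star,H_\star)$ is the only one of its rescalings in $\Omega$. By (a), it is isolated in the connected set $\Omega$, so $\Omega$ is a single point.

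Assume (b). We adapt the standard finite length argument \cite{ab,palm} to averaged iterates. For large $n$ we have $\theta_nL\le5/3$, so by \eqref{taylor} the numbers $e_n:=f(Z_n)-f_\star$ satisfy
\begin{align}\label{descent}
e_n-e_{n+1}\ge\theta_np_n/6,\qquad e_n\ge0.
\end{align}
We use the \L ojasiewicz inequality \cite[Theorem 3.1]{bdl}. It states that if $F$ is subanalytic, has closed domain, and is continuous on that domain, then near each critical point $Z_\star$ one has $|F-F(Z_\star)|^\vartheta\le K\operatorname{dist}(0,\partial F)$ for some $\vartheta<1$ and $K>0$. Let $F$ be $f$ plus the indicator function of $C$. Since $\Omega$ is compact and $f=f_\star$ on it, a single pair $\vartheta\in[1/2,1)$, $K>0$ works in a neighborhood of $\Omega$ in $C$.

For large $n$, the point $Y_n:=Q_1(Z_n)$ lies in this neighborhood, and $r_n+\nabla f(Y_n)-\nabla f(Z_n)\in\partial F(Y_n)$. Thus
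\[
|f(Y_n)-f_\star|^\vartheta\le K(1+L)\sqrt{p_n},\qquad |f(Z_n)-f(Y_n)|\le(1+L/2)p_n.
\]
Since $p_n\to0$, there is $K'$ such that $e_n^\vartheta\le K'\sqrt{p_n}$ for large $n$. If $e_n>0$, concavity and \eqref{descent} give
\[
e_n^{1-\vartheta}-e_{n+1}^{1-\vartheta}\ge\frac{1-\vartheta}{6K'}\theta_n\sqrt{p_n}\ge\frac{1-\vartheta}{6K'}\|Z_{n+1}-Z_n\|.
\]
If $e_n=0$, then \eqref{descent} gives $Z_{n+1}=Z_n$. Hence $\sum_n\|Z_{n+1}-Z_n\|<\infty$. $\Box$

\section{Behavior at larger step sizes}\label{sec:4}
In the first two subsections, $\alpha_n=\alpha\in[0,1)$ is constant and $\theta:=1-\alpha$. A point of minimal period two is not a fixed point of $Q_c$, so such an orbit violates the conclusion of Theorem \ref{thm:main}(ii).

\subsection{Case where $\theta c\,\sigma_1(V)>1$}
The period doubling familiar from scalar factorization (see, e.g., \cite{moon}) occurs for every data matrix.

\begin{prop}\label{prop:double}
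If $\theta c\,\sigma_1(V)>1$, then Algorithm \ref{algo:1} has an orbit of minimal period two.
\end{prop}

{\em Proof:}
Let $u,v\ge0$ be unit singular vectors for $\sigma:=\sigma_1(V)$. On the points with $(w_1,h_1)=(tu,tv)$, $t\ge0$, and all other components zero, the algorithm acts by
\[
\varphi(t):=\alpha t+\theta[t-ct(t^2-\sigma)]_+.
\]
The only fixed points of $\varphi$ are $0$ and $\sqrt\sigma$. We have $\varphi'(0)>1$ and $\varphi'(\sqrt\sigma)=1-2\theta c\sigma<-1$. Thus $\varphi(\varphi(t))-t$ is positive just above $0$ and negative just below $\sqrt\sigma$, so it vanishes in between. $\Box$

\subsection{Case where $\theta c\,\sigma_1(V)$ is of order $1/\sqrt R$}
Proposition \ref{prop:double} might suggest that $c\,\sigma_1(V)$ only has to lie below an absolute constant. The following construction shows otherwise.

\begin{prop}\label{prop:plane}
Let $q$ be a prime power, $R:=q^2+q+1$, and $M=N:=R+2$. For every $\alpha\in[0,1)$, there are $V\ge0$ and $c>0$ with
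\[
\theta c\,\sigma_1(V)<\frac4{q+1}<\frac4{\sqrt R}
\]
for which Algorithm \ref{algo:1} has an orbit of minimal period two.
\end{prop}

{\em Proof:}
Let $A\in\{0,1\}^{R\times R}$ be the incidence matrix of a projective plane of order $q$, and let $J$ be the all-ones matrix. All row and column sums of $A$ equal $q+1$, and $AA^\top=q\,\mathrm{Id}+J$. Put $P:=A/(q+1)$ and $e:=(1,\dots,1)^\top/\sqrt R$. Then $Pe=P^\top e=e$ and
\begin{align}\label{plane}
PP^\top P=\kappa P+\frac{J-A}{(q+1)^2},\qquad \kappa:=\frac{2q+1}{(q+1)^2}.
\end{align}
Let $u:=(1,1)^\top/\sqrt2$, $v:=(1,-1)^\top/\sqrt2$, and $\delta:=\theta/2$. For $\varepsilon>0$, set
\[
\gamma:=1+\varepsilon^2(1+\delta^2),\quad b:=\frac{\gamma-1-\varepsilon^2\gamma}R,\quad a:=\kappa+(q+1)b,\quad c:=\frac1{\delta\gamma}.
\]
We take $\varepsilon$ small enough that $b\ge0$, and define
\[
V:=\begin{pmatrix}a\,\mathrm{Id}&\varepsilon\gamma\,eu^\top\\ \varepsilon\gamma\,ue^\top&0\end{pmatrix},\qquad
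W_\pm:=\begin{pmatrix}P\\ \varepsilon(u\pm\delta v)e^\top\end{pmatrix},\qquad H_\pm:=W_\pm^\top.
\]
Then $W_\pm^\top W_\pm=P^\top P+(\gamma-1)ee^\top$. By \eqref{plane} and $J=(q+1)P+(J-A)$,
\[
\nabla_Wf(W_\pm,H_\pm)
=\begin{pmatrix}PP^\top P-aP+bJ\\ \pm\varepsilon\gamma\delta\,ve^\top\end{pmatrix}
=\begin{pmatrix}\left((q+1)^{-2}+b\right)(J-A)\\ \pm\varepsilon\gamma\delta\,ve^\top\end{pmatrix}.
\]
The upper block is nonnegative and vanishes on the support of $P$. Hence the projected step leaves $P$ unchanged. The gradient step sends the lower block of $W_\pm$ to $\varepsilon(u\pm(\delta-1)v)e^\top$, which is already nonnegative. Averaging then gives
\[
\varepsilon(u\pm(\delta-\theta)v)e^\top=\varepsilon(u\mp\delta v)e^\top.
\]
Since $V$ is symmetric, the update of $H_\pm$ is the transpose of that of $W_\pm$. The algorithm therefore exchanges $(W_+,H_+)$ and $(W_-,H_-)$. Finally, $\theta c\,\sigma_1(V)\to2\kappa<4/(q+1)$ as $\varepsilon\to0$. $\Box$

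\medskip
Let $\tau_R$ be the supremum of all $\tau$ with the following property: whenever $M,N>R$ and $c\,\sigma_1(V)\le\tau$, every sequence generated by the projected gradient method is bounded and has only stationary accumulation points. Then
\begin{align}\label{tau}
\frac1{40(R+1)}\le\tau_R\le\min\left\{1,\frac8{\sqrt R}\right\}.
\end{align}
The lower bound follows from Theorem \ref{thm:main}, and $\tau_R\le1$ follows from Proposition \ref{prop:double}. For $R\ge9$, Bertrand's postulate gives a prime $q$ with $\sqrt R/2<q+1\le\sqrt R$. Padding the matrices of Proposition \ref{prop:plane} with zero rows and columns preserves the cycle and gives the remaining bound.

\subsection{Case where $c$ is arbitrary}
Theorem \ref{thm:main} allows $\alpha_n=0$. At large step sizes, however, the unaveraged iterates can grow exponentially. Take $c=1$ and $\sigma>1$.
\begin{itemize}
\item Let $V=\sigma\,\mathrm{Id}\in\mathbb R^{2\times2}$ and $R=1$, and let $e_1,e_2$ be the coordinate vectors. For $t\ge1$, $Q_1$ sends $(w_1,h_1)=(te_1,te_2)$ to $(\sigma te_2,\sigma te_1)$.
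\item Let $V$ be any matrix with $\sigma_1(V)=\sigma$, let $u,v$ be as in Proposition \ref{prop:double}, and let only the first component be nonzero. For $t\ge2$, Algorithm \eqref{alt} with $\alpha_n=\beta_n=0$ and $\mu_n=\lambda_n=1$ gives
\[
(tu,0)\mapsto(0,\sigma tv)\mapsto(\sigma^2tu,\sigma tv)\mapsto(\sigma^2tu,0).
\]
\end{itemize}
Any fixed amount of averaging excludes this behavior.

\begin{prop}\label{prop:growth}
Let $c>0$ be arbitrary, and let $\alpha_n,\beta_n\in[a,b]\subset(0,1)$ for all $n$. From every initial point in $C$, both Algorithm \ref{algo:1} and Algorithm \eqref{alt} with $\mu_n=\lambda_n=c$ satisfy $\|Z_n\|=O(\sqrt n)$.
\end{prop}

{\em Proof:}
Rescale so that $c=1$, and choose $\sigma>\sigma_1(V)$. Fix $k$, and let $m_n$ be the larger of $\|w_k\|$ and $\|h_k\|$ at time $n$. Let $z$ be either of these two vectors at time $n$, and let $z'$ be its value at time $n+1$. The other components contribute nonnegative terms to the gradient, so
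\[
az\le z'\le\gamma z+(1-\gamma)\left[(1-\|y\|^2)z+\hat Vy\right]_+.
\]
Here $\gamma\in[a,b]$, $\hat V\in\{V,V^\top\}$, and $y$ is the other vector. It is taken at time $n$, except in the $W$-update of \eqref{alt}, where it is taken at time $n+1$. This has three consequences:
\begin{enumerate}
\item[(1)] $\|z'\|\le\|z\|+\sigma\|y\|$, and so $m_{n+1}\le Am_n$ with $A:=(1+\sigma)^2$.
\item[(2)] $\|z'\|^2\le\|z\|^2+\sigma^2\max\{1,\|y\|^2\}$. Indeed, the bracket has norm at most $\sigma\|y\|$ if $\|y\|\ge1$, and at most $(1-\|y\|^2)\|z\|+\sigma\|y\|\le(\|z\|^2+\sigma^2)^{1/2}$ otherwise.
\item[(3)] If $\|y\|\ge2$ and $z_i\ge\sigma$, then $z_i'\le bz_i$, because $\|y\|^2-1\ge\|y\|$.
\end{enumerate}
Put $d:=M+N$, choose an integer $T\ge d$ with $A^{d+1}b^{T-d}\le1/2$, and put $K:=2a^{-T}$. Below, $K_1$ and $K_2$ denote constants independent of $n$.

Suppose first that both vectors have norm at least $K$ at time $n+1$. Their norms are then at least $2$ throughout the window $n+1,\dots,n+1+T$. An entry that reaches $\sigma K$ in this window stays at least $\sigma$ for the rest of it. By (3), it is multiplied by at most $b$ at each later step of the window.

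There are at most $d$ steps in the window at which some entry reaches $\sigma K$ for the first time, and we apply (1) to them. At every other step, each entry either is multiplied by at most $b$ or ends below $\sigma K$, so $m_{j+1}\le bm_j+\sigma K\sqrt d$. Therefore
\[
m_{n+1+T}\le A^{d+1}b^{T-d}m_n+K_1\le m_n/2+K_1.
\]

Suppose instead that the smaller vector has norm below $K$ at time $n+1$. Its norm at time $n$ is then below $K/a$. Applying (2) to the other vector gives $m_{n+1}^2\le m_n^2+\sigma^2K^2/a^2$.

In both cases, $m_{n+j}^2\le m_n^2+K_2$ for some $j\in\{1,T+1\}$. Iterating this inequality, and using (1) at the intermediate times, gives $m_n^2=O(n)$. $\Box$

\section{Conclusion and future work}\label{sec:5}
An explicit constant step size, computed from $V$ and $R$ alone, makes the Krasnosel'ski\u\i-Mann iterates of the projected gradient mapping for NMF bounded and asymptotically stationary from every initial point. Relative to the spectral norm of the data, any such step size must decrease polynomially with the rank. At arbitrary step sizes, averaging still excludes exponential growth.

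Three questions are not settled here. The first is the true order of $\tau_R$, which \eqref{tau} places between $1/R$ and $1/\sqrt R$. The second is whether the whole sequence converges when neither condition in Theorem \ref{thm:main}(iii) holds. The third is whether Theorem \ref{thm:main} extends to the alternating order \eqref{alt}, for which we have proved only Proposition \ref{prop:growth}. The cancellation in Lemma \ref{lem:3} uses the same residual $WH-V$ in both updates, so that extension would need a further argument.

\end{document}
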